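# Consistency of nested aggregation of experts using a single observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Aggregation of Experts using Inducing Points (NAE-IP) approximates Gaussian process regression by combining estimates made on sub-datasets. Nakai-Kasai and Tanaka proved that it is consistent under noisy observations. Their proof constructs an auxiliary estimator, the average of the observations near the test point, and bounds its error with the Cauchy–Schwarz inequality. In this paper, we prove the same theorem with neither the average nor that inequality. We apply the Pythagorean identity to a single observation, the nearby one to which the expert gives the least weight. The argument also covers inducing points that only converge to the test point.

**Keywords** Gaussian process regression · Aggregation methods · Inducing points · Consistency

## 1 Introduction

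Gaussian process regression (GPR) (Rasmussen and Williams 2006) predicts an unknown function from $N$ noisy observations by solving a linear system of size $N$. For large $N$ one resorts to approximations. Some compress the data through inducing points (Quiñonero-Candela and Rasmussen 2005), and others distribute the data among experts and aggregate their predictions (Tresp 2000). Nested pointwise aggregation of experts (NPAE) (Rullière et al. 2018) takes the best linear combination of the experts' predictions at the test point. NAE-IP (Nakai-Kasai and Tanaka 2022) extends it by letting each expert report predictions at several inducing points.

A basic requirement on such a method is *consistency*: the prediction error should vanish as the data accumulate. For NPAE this was established by Bachoc et al. (2017) without noise and by Bachoc et al. (2021) with noise. Nakai-Kasai and Tanaka (2022, Proposition 6) adapted the latter argument to obtain their main theorem, the consistency of NAE-IP. Theirs is the simplest earlier proof known to us. It compares the aggregate with one expert, compares that expert with a local average, and then analyzes the average.

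In this paper, we prove the theorem by looking at one observation. An observation made near the test point differs from the target by little more than its noise, which has variance $\sigma^2$. If the expert gives it almost no weight, then it also differs from the expert's prediction by nearly all of that noise. By the Pythagorean identity, the expert's error is the difference of these two mean squares, so the two terms $\sigma^2$ cancel.

The notation is as follows. Vectors and matrices are in bold type, $(\cdot)^{\mathrm T}$ is the transpose, and $\|\cdot\|$ is the Euclidean norm. We write $(\cdot)^{+}$ for the Moore–Penrose inverse, which is the ordinary inverse whenever the latter exists.

## 2 Gaussian process regression and nested aggregation

### 2.1 Problem settings

Let $f$ be a zero-mean Gaussian process on $\mathcal Q\subset\mathbb R^D$ with covariance function $k$. For each $N$ we are given inputs $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathcal Q$ and observe

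$$z_n=f(\boldsymbol x_n)+\epsilon_n,\qquad n=1,\dots,N,\tag{1}$$

where the $\epsilon_n\sim\mathcal N(0,\sigma^2)$, $\sigma^2\ge0$, are independent of each other and of $f$. The inputs form a deterministic triangular array, and we suppress their dependence on $N$. The target is $f^*=f(\boldsymbol x^*)$ at a fixed test point $\boldsymbol x^*\in\mathcal Q$. We put

$$\gamma(\boldsymbol x,\boldsymbol x')=\mathrm E\big[(f(\boldsymbol x)-f(\boldsymbol x'))^2\big]=k(\boldsymbol x,\boldsymbol x)+k(\boldsymbol x',\boldsymbol x')-2k(\boldsymbol x,\boldsymbol x').$$

### 2.2 NAE-IP

There are $p_N$ experts. Expert $i$ holds a sub-dataset $(\boldsymbol X_i,\boldsymbol z_i)$ and a finite set $\bar{\boldsymbol X}_i\subset\mathcal Q$ of inducing points, both of which may change with $N$. Its estimate at $\boldsymbol\xi\in\bar{\boldsymbol X}_i$ is

$$\mu_i(\boldsymbol\xi)=\boldsymbol K(\boldsymbol\xi,\boldsymbol X_i)\big(\boldsymbol K(\boldsymbol X_i,\boldsymbol X_i)+\sigma^2\boldsymbol I\big)^{+}\boldsymbol z_i
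=\mathrm{Cov}[f(\boldsymbol\xi),\boldsymbol z_i]\,\mathrm{Cov}[\boldsymbol z_i,\boldsymbol z_i]^{+}\boldsymbol z_i,\tag{2}$$

where $\boldsymbol K(\cdot,\cdot)$ is the matrix of values of $k$. Let $\bar{\boldsymbol\mu}$ be the vector of all these estimates, over all experts and their inducing points. The NAE-IP prediction is

$$\bar\mu_{\mathcal A}=\mathrm{Cov}[f^*,\bar{\boldsymbol\mu}]\,\mathrm{Cov}[\bar{\boldsymbol\mu},\bar{\boldsymbol\mu}]^{+}\bar{\boldsymbol\mu}.\tag{3}$$

These are Eqs. (24) and (27) of Nakai-Kasai and Tanaka (2022), read entry by entry. They use the noisy test output in place of $f^*$, which has the same covariance with $\bar{\boldsymbol\mu}$.

### 2.3 Earlier approaches to consistency

Without noise, one observation is enough: Bachoc et al. (2017) bound the error of NPAE by that of the predictor conditioned on the nearest observation. With noise, the corresponding bound (Williams and Vivarelli 2000) does not tend to zero, and later arguments pool many nearby observations. Nakai-Kasai and Tanaka (2022) do so through their local average. For full GPR, Shekhar and Javidi (2018) and Lederer et al. (2019) bound the posterior variance in terms of the number of inputs in a ball, under conditions on the kernel stronger than continuity.

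We return to a single observation, but use it as a validation point rather than as a predictor. The idea behind this is the familiar fact that no predictor can explain the noise of a held-out observation.

## 3 Consistency using a single observation

### 3.1 The Pythagorean identity

Equations (2) and (3) have the same form, and we need only one property of that form. It is classical (see, e.g., Stein 1999), and we include the proof.

**Proposition 1** *Let $g$ be a random variable and $\boldsymbol y$ a random vector, both with mean zero and finite second moments. Put $\hat g=\mathrm{Cov}[g,\boldsymbol y]\,\mathrm{Cov}[\boldsymbol y,\boldsymbol y]^{+}\boldsymbol y$. Then every linear combination $h$ of the entries of $\boldsymbol y$ satisfies*

$$\mathrm E[(g-h)^2]=\mathrm E[(g-\hat g)^2]+\mathrm E[(\hat g-h)^2].$$

*Proof* Put $\boldsymbol S=\mathrm{Cov}[\boldsymbol y,\boldsymbol y]$ and $\boldsymbol c=\mathrm{Cov}[\boldsymbol y,g]$. If $\boldsymbol S\boldsymbol b=\boldsymbol 0$, then $\boldsymbol b^{\mathrm T}\boldsymbol y=0$ almost surely, so $\boldsymbol b^{\mathrm T}\boldsymbol c=0$. Thus $\boldsymbol c$ lies in the range of $\boldsymbol S$, and $\mathrm{Cov}[\boldsymbol y,g-\hat g]=\boldsymbol c-\boldsymbol S\boldsymbol S^{+}\boldsymbol c=\boldsymbol 0$. Hence $g-\hat g$ is uncorrelated with $\hat g-h$. □

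### 3.2 Consistency of NAE-IP

The hypotheses are Assumptions 4 and 5 of Nakai-Kasai and Tanaka (2022). Let $B_\rho=\{\boldsymbol x\in\mathcal Q:\|\boldsymbol x-\boldsymbol x^*\|<\rho\}$.

**Assumption 2** Every expert has $\boldsymbol x^*$ among its inducing points.

**Assumption 3** One can choose an expert $j_N$ for each $N$ so that, for every $\rho>0$, the number $m_N(\rho)$ of its inputs in $B_\rho$ tends to infinity with $N$.

The next statement is their Proposition 6. We omit two of its hypotheses, that $\mathcal Q$ is compact and that the sub-datasets cover the data, since they are not needed.

**Proposition 4** *If $k$ is continuous and Assumptions 2 and 3 hold, then*

$$\lim_{N\to\infty}\mathrm E\big[(f^*-\bar\mu_{\mathcal A})^2\big]=0.$$

*Proof* Given $\delta>0$, choose $\rho>0$ such that $\gamma\le\delta$ on $B_\rho\times B_\rho$. By Assumption 3, $m=m_N(\rho)>\sigma^2/\delta$ for all large $N$. Fix such an $N$, and write $\mu=\mu_{j_N}(\boldsymbol x^*)=\sum_n w_nz_n$, where $n$ runs over the data of expert $j_N$. Among the expert's $m$ inputs in $B_\rho$, let $\boldsymbol x_a$ have the smallest $|w_a|$, so that $\sum_n w_n^2\ge mw_a^2$.

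The noise part of $\mu-z_a$ is $\sum_n w_n\epsilon_n-\epsilon_a$, and it is independent of the rest. Therefore

$$\mathrm E[(\mu-z_a)^2]\ \ge\ \sigma^2\Big(1-2w_a+\sum_n w_n^2\Big)\ \ge\ \sigma^2\Big(1-\frac1m\Big),\tag{4}$$

where the last step uses $mw_a^2-2w_a+1/m=(mw_a-1)^2/m\ge0$.

By Assumption 2, $\mu$ is an entry of $\bar{\boldsymbol\mu}$. Apply Proposition 1 to Eq. (3) with $h=\mu$, and then to Eq. (2) with $h=z_a$:

$$\begin{aligned}
\mathrm E[(f^*-\bar\mu_{\mathcal A})^2]\ \le\ \mathrm E[(f^*-\mu)^2]&=\mathrm E[(f^*-z_a)^2]-\mathrm E[(\mu-z_a)^2]\\
&\le\gamma(\boldsymbol x^*,\boldsymbol x_a)+\sigma^2-\sigma^2\Big(1-\frac1m\Big)\ <\ 2\delta .
\end{aligned}\tag{5}$$

Since $\delta$ was arbitrary, the error tends to zero. □

The test point need not itself be an inducing point.

**Corollary 5** *Proposition 4 remains true if Assumption 2 is replaced by the condition that expert $j_N$ has an inducing point $\boldsymbol\xi_N$ with $\boldsymbol\xi_N\to\boldsymbol x^*$.*

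*Proof* Keep $\delta$ and $\rho$ as above, and take $N$ so large that also $\boldsymbol\xi_N\in B_\rho$. Put $\mu=\mu_{j_N}(\boldsymbol\xi_N)$ and choose $a$ from its weights as before. Equation (4) holds unchanged. The steps of Eq. (5) after its first inequality, with $\boldsymbol\xi_N$ in place of $\boldsymbol x^*$, give $\mathrm E[(f(\boldsymbol\xi_N)-\mu)^2]<2\delta$. Since $\mu$ is an entry of $\bar{\boldsymbol\mu}$,

$$\mathrm E[(f^*-\bar\mu_{\mathcal A})^2]\le\mathrm E[(f^*-\mu)^2]\le2\gamma(\boldsymbol x^*,\boldsymbol\xi_N)+2\,\mathrm E[(f(\boldsymbol\xi_N)-\mu)^2]<6\delta.\qquad\square$$

These results apply to the five choices of inducing points studied by Nakai-Kasai and Tanaka (2022, Corollaries 7–9). The three that contain the current block of test points (BT, BT+OT, BT+NT) satisfy Assumption 2. The choice of arbitrary test points (AT) satisfies it once all test points are included. For non-test points (NT), their argument lets inducing points approach $\boldsymbol x^*$ and then invokes Assumption 2, which asks for exact equality. Corollary 5 supplies this limiting step.

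### 3.3 Comparison with the earlier proof

The reduction to one expert, which is the first inequality of Eq. (5), is taken from Bachoc et al. (2017) and Nakai-Kasai and Tanaka (2022). Proposition 1 replaces the matrix differentiation in Proposition 3 of the latter paper, but this is only a change of presentation.

The proofs differ in how they bound the expert's error. The earlier one (its Eqs. (31)–(33)) introduces a third estimator besides the expert and the aggregate. The error of that estimator contains a sum of $m$ correlated increments of $f$, whose cross terms are controlled by the Cauchy–Schwarz inequality. Our proof introduces no estimator and involves only the one increment $f(\boldsymbol x^*)-f(\boldsymbol x_a)$, so there are no cross terms. In their place it takes the smallest of $m$ numbers and completes a scalar square.

The earlier proof is already elementary, so the saving is modest in length. It costs nothing in strength: both arguments give the bound $\delta+\sigma^2/m$.

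## 4 Conclusion

We have proved the consistency of NAE-IP by applying the Pythagorean identity to the least-weighted observation near the test point. The proof uses only second moments and the continuity of $k$ at $(\boldsymbol x^*,\boldsymbol x^*)$. It allows noiseless data and singular covariance matrices, and it extends to inducing points that converge to the test point. Like the earlier proof, it relies on a single expert, so it does not measure what is gained by aggregating several.
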